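# Exact Transmission Limits for Observers of Networked Linear Systems with Slow and Hyperbolic Fast Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear two-time-scale plant whose noisy outputs are sent aperiodically at a slow and a fast rate, under protocols that serve every node regularly. Wang et al. (2025a) gave sufficient bounds on the maximum allowable transmission intervals (MATI) for exponential derivative-input-to-state stability (DISS) of the estimation error at all small values of the time-scale parameter $\epsilon$. When the fast dynamics have no eigenvalue on the imaginary axis, we give conditions that are necessary for any causal estimator to have this property uniformly in $\epsilon$, and sufficient for an explicit finite-dimensional observer. For a scalar fast output from which the fast dynamics are detectable, the condition on the fast MATI $\epsilon T$ is $T\omega<\pi$, where $\omega$ is the highest unstable fast frequency. If, in addition, the fast dynamics are unstable with real and simple unstable eigenvalues of sum $h$, the least achievable gain from the fast measurement noise is of order $e^{hT}$ for large $T$.

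**Keywords:** Networked control systems, observer design, singular perturbations, aperiodic sampling, fundamental limitations

## 1. Introduction

In a networked control system (NCS), sensors compete for a communication medium, and a basic question is how rarely they may transmit. When the plant has slow and fast dynamics, it is natural to use one transmission rate for each time scale. This gives a singularly perturbed NCS (SPNCS). Sufficient conditions for stabilization with two rates are given, for example, by Wang et al. (2025b) and, for sampled parabolic systems, by Wang and Fridman (2026).

The estimation problem for linear SPNCS was studied by Wang et al. (2025a), the work closest to ours. They emulate a constant-gain Luenberger observer and apply the method of Carnevale et al. (2007) on each time scale. Their main theorem gives MATI bounds under which the error satisfies an exponential DISS estimate, in the sense of Angeli et al. (2003). They also remark that longer intervals typically give larger gains. They do not determine which intervals or gains are achievable.

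More is known for a single time scale. Observability survives irregular sampling above a critical density (Wang et al., 2011), and it survives arbitrary sampling when the spectrum is real (see Absil et al., 2024). Observers for aperiodic or scheduled measurements can be designed through matrix inequalities (Tadenuma et al., 2018; Ferrante and Seuret, 2021). For round-robin scheduling, Sferlazza et al. (2021) give conditions that are necessary and sufficient for a fixed pattern of intervals, and sufficient under jitter. These results do not provide estimates uniform in $\epsilon$.

In this work, we treat the network of Wang et al. (2025a) and compare against all causal estimators. There are three contributions.

First, when the fast dynamics are hyperbolic, we characterize the transmission intervals for which an $\epsilon$-uniform DISS estimate is possible, and we give a recursive observer that achieves it on this whole set (Theorem 1). The observer also works whenever the hypotheses of Wang et al. (2025a) hold, with or without hyperbolicity (Proposition 1).

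Second, we give closed-form tests for scalar outputs whose minimum interval is at most half the maximum, and for round-robin scheduling under a generic spectral assumption (Theorem 2). A detectable pair whose unstable modes are real imposes no MATI limit. In contrast, the fast MATI bound of Wang et al. (2025a) never exceeds $2\epsilon/|\lambda|$ for any unstable fast eigenvalue $\lambda$, whatever gains are chosen.

Third, for unstable hyperbolic fast dynamics, we bound the fast noise gain of every estimator from below, and our observer attains this bound up to an explicit factor. For a scalar fast output and real simple unstable eigenvalues, the two bounds have the same order for long intervals (Theorem 3).

Our gains are computed online, and we do not claim that constant gains reach the same intervals. The threshold on $\epsilon$ is not given in closed form. When the fast dynamics have imaginary eigenvalues, our characterization is exact only for a scalar fast output and estimators that also tolerate process disturbances.

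**Notation:** We use the Euclidean norm, and $|x|_G^2:=x^\top Gx$. The real spectral subspaces of $A$ for $\operatorname{Re}\lambda\ge0$ and $\operatorname{Re}\lambda<0$ are $E_+(A)$ and $E_-(A)$. The number $\omega(A)$ is the largest $|\operatorname{Im}\lambda|$ over eigenvalues with $\operatorname{Re}\lambda\geq 0$, or zero if there are none. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. For a signal $f$,
$$\|f\|_{\mu,t}:=\sup_{0\le s\le t}e^{-\mu(t-s)}|f(s)|,\qquad \|f\|_t:=\|f\|_{0,t}.$$
Both sides of a jump are included, and the supremum is essential for signals that enter only differential equations.

## 2. Problem setting

### 2.1 Plant and observer

The plant is
$$\begin{aligned}
\dot x_p&=A_{11}x_p+A_{12}z_p+B_1u_s+w_1,& \tilde y_s&=C_{1s}x_p+C_{1f}z_p+v_1,\\
\epsilon\dot z_p&=A_{21}x_p+A_{22}z_p+B_2u_s+w_2,& \tilde y_f&=C_{2s}x_p+C_{2f}z_p+v_2,
\end{aligned}\tag{1}$$
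where $\epsilon\in(0,1]$ is known and $A_{22}$ is invertible. The input $u_s$ is absolutely continuous, $v_1,v_2$ are measurement noises, and $w=(w_1,w_2)$ is a locally bounded measurable disturbance. Wang et al. (2025a) take $C_{1f}=0$ and $w=0$, and make observability assumptions that we do not impose.

An *estimator* is, for each $\epsilon$, any deterministic causal rule that produces an estimate $(x_o,z_o)$. It may use the initial guess $(x_o,z_o)(0)$, the received input $\hat u_s$, and the times, origins and contents of the packets received so far. Its error is
$$\delta=(\delta_x,\delta_z):=(x_o-x_p,\ z_o-z_p).$$

Between transmissions, our observer runs a copy of (1) with input $\hat u_s$ and $w=0$. Its corrections at transmissions are specified in Section 3.2.

### 2.2 Network

The components of $\tilde y_s$ are grouped into slow nodes and those of $\tilde y_f$ into fast nodes. A superscript $i$ selects the rows that belong to node $i$. One slow node transmits at each instant $t_k^s$ and one fast node at each instant $t_k^f$, where
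$$0<\tau^s_{\rm miati}\le t^s_{k+1}-t^s_k\le\tau^s_{\rm mati},\qquad a\epsilon T\le t^f_{k+1}-t^f_k\le\epsilon T=:\tau^f_{\rm mati}.\tag{2}$$
The slow bounds, $T>0$ and $a\in(0,\frac12]$ do not depend on $\epsilon$. The first instants lie in $[0,\tau^s_{\rm mati}]$ and $[0,\epsilon T]$. Since the medium is shared, any two transmissions are at least $a\epsilon T$ apart.

We identify a protocol with the nonempty set of node sequences that it can generate. The initial value of its counter is arbitrary, so this set is closed under deletion of the first term. A *schedule* consists of admissible instants together with one sequence from the slow protocol and one from the fast protocol.

**Assumption 1.** There is an integer $N$ such that, in each protocol, every node occurs among any $N$ consecutive terms of every sequence. The input error $e_u:=\hat u_s-u_s$ satisfies
$$|e_u(t)|\le c_ue^{-\mu_ut}|e_u(0)|+c_u\|\dot u_s\|_t,$$
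with $c_u,\mu_u>0$ independent of $\epsilon$, $T$ and the schedule.

The first part is the persistence property of Tabbara et al. (2007). Both parts follow from Assumption 1 of Wang et al. (2025a). That assumption provides a Lipschitz function $W$ with $\underline a|e|\le W\le\overline a|e|$ that contracts by a factor $\lambda<1$ at each transmission. If a node is skipped $N$ times, an error supported on that node is unchanged by these jumps, so $\underline a\le\lambda^N\overline a$. This fails for large $N$. The input estimate holds because $W$, evaluated on the input error alone, contracts at each slow instant and grows at a rate $O(|\dot u_s|)$ in between.

**Definition 1.** An estimator is *robustly uniformly DISS* if there are positive constants $\epsilon^*,k_0,\mu,\gamma_{v_1},\gamma_{v_2},\gamma_{\dot u},\gamma_w$ such that
$$|\delta(t)|\le k_0e^{-\mu t}\big(|\delta(0)|+|e_u(0)|\big)+\gamma_{v_1}\|v_1\|_t+\gamma_{v_2}\|v_2\|_t+\gamma_{\dot u}\|\dot u_s\|_t+\gamma_w\|w\|_t\tag{3}$$
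for all $\epsilon\in(0,\epsilon^*]$, all $t\ge0$, and all schedules, initial conditions and signals. It is *uniformly DISS* if this holds for $w=0$.

**Remark 1.** Wang et al. (2025a) state their decay in $t+j$, where $j$ counts jumps, although the final displayed estimate in their proof is in $t$. Since $j\le1+t/(a\epsilon T)$, (3) gives decay in $t+j$ at a rate that depends on $\epsilon$. This dependence cannot be avoided in general. In the first example of Section 5, one slow state affects no fast sample, while order $1/\epsilon$ jumps can precede the first slow sample.

## 3. A hybrid model for the SPNCS

### 3.1 Change of coordinates

Define
$$H:=-A_{22}^{-1}A_{21},\quad D:=A_{12}A_{22}^{-1},\quad A_0:=A_{11}+A_{12}H,$$
$$C_s:=C_{1s}+C_{1f}H,\qquad C_0:=C_{2s}+C_{2f}H.$$
We use the leading terms of the classical decoupling transformation (Kokotović et al., 1986),
$$\eta:=\delta_z-H\delta_x,\qquad \chi:=\delta_x-\epsilon D\eta,$$
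and write its inverse as $\delta=S_\epsilon(\chi,\eta)$. Both $S_\epsilon$ and $S_\epsilon^{-1}$ are bounded uniformly in $\epsilon$.

Let $\bar w_j:=B_je_u-w_j$ for $j=1,2$. Between transmissions,
$$\dot\chi=A_0\chi+d_1,\qquad \epsilon\dot\eta=A_{22}\eta+d_2,\tag{4}$$
where
$$d_1=\bar w_1-D\bar w_2+\epsilon(A_0D\eta+DH\dot\delta_x),\qquad d_2=\bar w_2-\epsilon H\dot\delta_x,$$
and $\dot\delta_x=A_0\delta_x+A_{12}\eta+\bar w_1$.

The innovation $r$ is the observer's prediction of the transmitted value minus the value received. For a slow and a fast node $i$, respectively,
$$r=C_s^i\chi+(C_{1f}^i+\epsilon C_s^iD)\eta-v_1^i,\qquad r=C_0^i\chi+(C_{2f}^i+\epsilon C_0^iD)\eta-v_2^i.\tag{5}$$

### 3.2 Full order system

By (5), the fast innovation contains both errors at order one. To separate them, the fast filter estimates $C_0\chi$ as a sensor offset $b$, and each correction of $\chi$ is also applied to $b$. The slow error then reaches the fast filter only at order $\epsilon$. Each filter is a continuous–discrete information filter with forgetting, as in Nadri and Hammouri (2003). Offset states are also classical (see Friedland, 1969).

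Let the columns of $U_s$ and $U_f$ be orthonormal bases of $E_+(A_0)$ and $E_+(A_{22})$, either of which may be empty. Put
$$F_s:=U_s^\top A_0U_s,\qquad F_f:=\operatorname{diag}(U_f^\top A_{22}U_f,\,0),\qquad \Gamma:=[\,C_{2f}U_f\ \ I\,],$$
where the blocks $0$ and $I$ have the dimension of $\tilde y_f$.

Choose $\theta,g>0$. The additional observer states start at $b=0$, $G_s=I$, $G_f=gI$, and flow according to
$$\dot b=0,\quad \dot G_s=-G_s-F_s^\top G_s-G_sF_s,\quad \epsilon\dot G_f=-\theta G_f-F_f^\top G_f-G_fF_f.\tag{6}$$

When node $i$ transmits, set $(\rho,K):=(1,C_s^iU_s)$ if it is slow and $(\rho,K):=(\epsilon T,C_0^iU_s)$ if it is fast. The jump is
$$\begin{aligned}
G_s^+&=G_s+\rho K^\top K,&\Delta_s&=\rho(G_s^+)^{-1}K^\top r,\\
G_f^+&=G_f+\Gamma^{i\top}\Gamma^i,&(\Delta_f,\Delta_b)&=(G_f^+)^{-1}\Gamma^{i\top}(r-b^i),\\
b^+&=b+\Delta_b-C_0U_s\Delta_s,\quad&(x_o,z_o)^+&=(x_o,z_o)-S_\epsilon(U_s\Delta_s,U_f\Delta_f).
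\end{aligned}\tag{7}$$
The second line is used only for fast nodes. For slow nodes, $G_f$ is unchanged and $(\Delta_f,\Delta_b)=0$. We call this observer $\mathcal O$. It needs no knowledge of future transmissions.

Split the errors as $\chi=U_s\chi_++\chi_-$ and $\eta=U_f\eta_++\eta_-$, with $\chi_-\in E_-(A_0)$ and $\eta_-\in E_-(A_{22})$. Set $\beta:=C_0\chi-b$ and $q:=(\eta_+,\beta)$. During flows, $\epsilon\dot\beta=d_3:=\epsilon C_0\dot\chi$, and
$$|d_1|+|d_2|+|d_3|\le c(\epsilon|\delta|+|\bar w|),\tag{8}$$
where $c$ depends only on the plant.

At jumps, $\chi_-$ and $\eta_-$ are unchanged, $\Delta_s$ is subtracted from $\chi_+$, and $(\Delta_f,\Delta_b)$ is subtracted from $q$. By (5), the innovations in (7) are $r=K\chi_++n_s$ and $r-b^i=\Gamma^iq+n_f$, with
$$|n_s|\le c(|\chi_-|+|\eta|)+|v_1|+|v_2|,\qquad |n_f|\le c(|\eta_-|+\epsilon|\delta|)+|v_2|.\tag{9}$$

### 3.3 Boundary-layer system and reduced system

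The boundary-layer system is the pair $(A_{22},C_{2f})$, in the time $\sigma=t/\epsilon$. The reduced system is $\dot x=A_0x$, with $C_0x$ measured continuously and $C_sx$ sampled. Let $\mathcal N$ be the unobservable subspace of $(A_0,C_0)$. The slow samples are needed only for the restriction $(A_0,C_s)|_{\mathcal N}$.

By a *channel* we mean a protocol together with bounds $[\tau_-,\tau_+]$ on the intervals. These bounds are $[\tau^s_{\rm miati},\tau^s_{\rm mati}]$ for the slow channel and $[aT,T]$ for the fast channel.

A *history* of a channel lists the ages and nodes $(s_k,i_k)$, $k\geq1$, of the samples, most recent first. Formally, it is a finite or infinite sequence such that
$$0\le s_1\le\tau_+,\qquad \tau_-\le s_{k+1}-s_k\le\tau_+,$$
and each word $(i_k,\dots,i_1)$ is a block of consecutive terms of a sequence of the protocol. An infinite history is a *past*. By a diagonal argument, every sequence of pasts, or of histories whose lengths tend to infinity, has a subsequence that converges termwise to a past.

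**Definition 2.** A nonzero $x\in E_+(A)$ is *invisible* if, for some past, $C^{i_k}e^{-s_kA}x=0$ for all $k$. The pair $(A,C)$ is *detectable over the channel* if no vector is invisible. Its *radius* is
$$R(A,C):=\sup\Big\{|x|:\ x\in E_+(A),\ \sup_k|C^{i_k}e^{-s_kA}x|\le1\text{ for some past}\Big\}.$$

This is a radius of information in the sense of optimal recovery (Micchelli and Rivlin, 1977). Baranowski (2026) studies such radii on a finite window, with sampling times chosen by the designer.

## 4. Stability analysis

We impose one condition on each channel. Neither involves $\epsilon$ or any observer gain.

**Condition 1.** The pair $(A_{22},C_{2f})$ is detectable over the fast channel.

**Condition 2.** The pair $(A_0,C_s)|_{\mathcal N}$ is detectable over the slow channel.

A sampled undamped oscillation can look like a constant offset. To cover imaginary eigenvalues of $A_{22}$, we therefore also use a stronger form of Condition 1.

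**Condition 1⁺.** The pair $(\operatorname{diag}(A_{22},0),[\,C_{2f}\ \ I\,])$ is detectable over the fast channel.

**Theorem 1.** *Consider the plant (1) and the network of Section 2.2 under Assumption 1, and let $\theta,g>0$.*

*(i) If Conditions 1⁺ and 2 hold, then $\mathcal O$ is robustly uniformly DISS.*

*(ii) If $A_{22}$ is hyperbolic, the following are equivalent:*

- *(a) some estimator is uniformly DISS;*
- *(b) Conditions 1 and 2 hold;*
- *(c) $\mathcal O$ is robustly uniformly DISS.*

*(iii) If $\tilde y_f$ is scalar, the same equivalence holds for every invertible $A_{22}$, provided that (a) asks for a robustly uniformly DISS estimator.*

**Proof:** See Appendix A.

The next result makes the conditions explicit. Part (i) is a version of the density condition of Wang et al. (2011) for scheduled outputs.

**Theorem 2.** *Consider a channel whose protocol satisfies Assumption 1. A pair $(A,C)$ that is detectable over the channel is detectable in the usual sense. Conversely, suppose that $(A,C)$ is detectable.*

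*(i) If $N\tau_+\omega(A)<\pi$, the pair is detectable over the channel.*

*(ii) If $C$ has one row and $\tau_-\le\tau_+/2$, the pair is detectable over the channel if and only if $\tau_+\omega(A)<\pi$.*

*(iii) Let the protocol be round-robin. Suppose that the eigenvalues with nonnegative real part are simple, and that only conjugate ones share a real part. Then detectability over the channel fails if and only if there is an eigenvalue $\alpha+\mathrm i\omega$, with $\alpha\ge0$, $\omega>0$ and eigenvector $p$, that has both of the following properties. Call node $i$ active if $C^ip\ne0$.*

- *For each active node $i$, there is $\varphi_i\in\mathbb R$ such that $e^{-\mathrm i\varphi_i}C^ip$ is real.*
- *If $j$ is the next active node served after an active node $i$, and it is served $m$ turns later (possibly $j=i$), then*
$$[m\omega\tau_-,\,m\omega\tau_+]\cap(\varphi_i-\varphi_j+\pi\mathbb Z)\neq\emptyset.\tag{10}$$

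**Proof:** See Appendix B.

The fast channel always has $\tau_-\le\tau_+/2$. Thus, for a scalar fast output, Condition 1 holds exactly when $(A_{22},C_{2f})$ is detectable and
$$\tau^f_{\rm mati}\,\omega(A_{22})<\pi\epsilon .$$

We next quantify the cost of long intervals. Let $\gamma^*(T)$ be the infimum of the values of $\gamma_{v_2}$ achieved by uniformly DISS estimators. The other constants in Definition 1, including $\epsilon^*$, may depend on $T$. Write $R(T)$ for the radius of $(A_{22},C_{2f})$ over the fast channel.

**Theorem 3.** *Let Assumption 1 and Condition 2 hold. Let $(A_{22},C_{2f})$ be detectable, and let $A_{22}$ be hyperbolic with spectral abscissa $\alpha>0$. There is $c>0$, independent of $T$, such that whenever Condition 1 holds,*
$$c^{-1}e^{\alpha T}\le R(T)\le\gamma^*(T)\le c\,R(T)\sqrt{1+\frac{\log(2+R(T))}{T}}.\tag{11}$$
*The observer $\mathcal O$ achieves the upper bound for suitable $\theta$ and $g$.*

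*Suppose also that $\tilde y_f$ is scalar and that the unstable eigenvalues of $A_{22}$ are real and simple, with sum $h$. Then Condition 1 holds for every $T$, and there are $c,T_0>0$ such that*
$$c^{-1}e^{hT}\le\gamma^*(T)\le c\,e^{hT}\qquad\text{for all }T\ge T_0.\tag{12}$$

**Proof:** See Appendix C.

Finally, we compare with Theorem 1 of Wang et al. (2025a). Their observer has constant gains $L_{1s},L_{1f},L_{2s},L_{2f}$, with $A_{22}-L_{2f}C_{2f}$ Hurwitz. The Lyapunov functions in their Appendix A show that, under their hypotheses, its unforced boundary-layer and reduced error systems are uniformly exponentially stable. Their fast MATI bound is $T\le\mathcal T$, where
$$\mathcal T=\int_{\lambda_f^*}^{1/\lambda_f^*}\frac{d\phi}{\gamma_f(1+\phi^2)+2L_f\phi},\qquad \lambda_f^*\in[0,1).\tag{13}$$
The constants $L_f$ and $\gamma_f$ are recalled in Appendix D.

**Proposition 1.** *Consider the setting of Wang et al. (2025a).*

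*(i) If the two unforced error systems are uniformly exponentially stable over their channels, then Conditions 1⁺ and 2 hold. In particular, the hypotheses of their theorem imply those of Theorem 1(i).*

*(ii) For every admissible choice of gains and protocol, $\mathcal T\le2/|\lambda|$ for each eigenvalue $\lambda$ of $A_{22}$ with $\operatorname{Re}\lambda\ge0$.*

**Proof:** See Appendix D.

**Remark 2.** If $A_{22}$ is Hurwitz, we may assign all sensors to the slow channel and set $C_{2s}=0$, $C_{2f}=0$. Fast instants then leave the estimate unchanged and can be omitted. Theorem 1 shows that a transmission rate independent of $\epsilon$ works exactly when $(A_0,C_s)$ is detectable over that channel.

**Remark 3.** Hyperbolicity cannot be dropped from Theorem 1(ii). Take
$$\dot x=-2x-z_2,\qquad \epsilon\dot z_1=x+z_2,\qquad \epsilon\dot z_2=-z_1,\qquad \tilde y_f=z_1+v_2.$$
Condition 1 fails for $T\ge\pi$. However, the characteristic polynomial is $s^3+2s^2+\epsilon^{-2}(s+1)$. One root tends to $-1$, and the other two are conjugate with real part tending to $-1/2$. The eigenvectors converge to a basis, because $\epsilon$ times the system matrix has a limit with simple eigenvalues $0,\pm\mathrm i$. An uncorrected copy of the plant is therefore uniformly DISS for every $T$.

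## 5. Illustrative examples

We first take the plant of Wang et al. (2025a):
$$A_{11}=\begin{bmatrix}10^{-3}&0\\0&-1.2\end{bmatrix},\quad A_{12}=\begin{bmatrix}0.37&0\\0&0\end{bmatrix},\quad A_{21}=\begin{bmatrix}0&0\\1.1&0\end{bmatrix},\quad A_{22}=\begin{bmatrix}-0.37&0\\-0.37&-4.9\end{bmatrix},$$
with $C_{1s}=[-0.03\ \ 1.9]$, $C_{2s}=[-1\ \ 0]$ and $C_{2f}=[0\ \ {-1}]$. They report $\tau^s_{\rm mati}=0.15$ s and $T=0.45$, which gives a fast MATI of 7 ms at $\epsilon=0.016$.

Here $A_{22}$ is Hurwitz, $A_0=A_{11}$ and $C_0=[-60/49\ \ 0]$. The subspace $\mathcal N$ is the second coordinate axis, on which $A_0$ is stable. Both conditions therefore hold for every $\tau^s_{\rm mati}$ and every $T$. By Remark 2 and Theorem 2(i), the slow sensor alone also suffices, with any $\tau^s_{\rm mati}$.

With the slow sensor alone, this example needs no smallness of $\epsilon$. The errors $\delta_{x,2}$ and $\delta_{z,1}$ obey stable scalar equations and are never corrected. The error $\delta_{x,1}$ satisfies Lemma 2 of Appendix A with these two as perturbations, and $G_s$ is bounded away from zero. Finally, $\eta_2$ has no jumps and obeys a stable scalar equation driven by the other errors. So at $\epsilon=0.016$ the error is exponentially DISS with no fast transmissions and any slow MATI.

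For an example with finite limits, let $A_{22}=\begin{bmatrix}4&3\\-3&4\end{bmatrix}$ and $a\le1/3$, and suppose that Condition 2 holds. The eigenvalue $4+3\mathrm i$ has eigenvector $(1,\mathrm i)$. By Proposition 1, the bound (13) is at most $0.4$ for any sensors and gains. Theorems 1 and 2 give the following exact ranges.

| Fast measurements | A uniformly DISS estimator exists if and only if |
|---|---|
| $z_1$ only | $T<\pi/3$ |
| $z_1$ and $z_2$ in two round-robin nodes | $T<\pi/6$ |
| $z_1$ and $z_2$ in one node | $T<\infty$ |

In the second row, (10) asks whether $[aT,T]$ contains an odd multiple of $\pi/6$.

Lastly, for $A_{22}=\operatorname{diag}(2,1)$ and $C_{2f}=[1\ \ 1]$, the bound (13) is at most $1$. Under Condition 2, every $T$ is feasible, and the optimal noise gain grows like $e^{3T}$.

## 6. Conclusion

For linear SPNCS with hyperbolic fast dynamics and persistent protocols, one detectability condition per channel decides whether an $\epsilon$-uniform DISS estimate is possible. When it is, two coupled information filters achieve it. For unstable fast dynamics, their fast noise gain is within the factor in (11) of the best possible. An exact characterization for imaginary fast eigenvalues with several fast outputs remains open.

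## Appendix A. Proof of Theorem 1

We start with two lemmas, then prove sufficiency, and finish with necessity.

**Lemma 1.** *(a) A pair is detectable over a channel if and only if $R(A,C)<\infty$. In that case, for each $R'>R(A,C)$ there is $m$ such that every history of length $m$ satisfies*
$$\max_{k\le m}|C^{i_k}e^{-s_kA}x|\ge|x|/R'\qquad\text{for all }x\in E_+(A).$$
*(b) If an invisible vector exists, then some invisible vector is a sum of complex eigenvectors whose eigenvalues are distinct and have the same real part.*

**Proof:** (a) Multiples of an invisible vector give $R=\infty$. If $R=\infty$, there are unit vectors in $E_+(A)$ and pasts along which the samples tend uniformly to zero. A subsequential limit is invisible.

If no suitable $m$ exists, the same limiting argument gives a unit vector and a past whose samples are all at most $1/R'$. Then $R\ge R'$, a contradiction.

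(b) Let $x$ be invisible along $(s_k,i_k)$. Expand $e^{-sA}x$ as a sum of exponentials $e^{-\lambda s}$ with vector polynomial coefficients. Let $\alpha\geq0$ be the least real part that occurs, and let $l$ be the highest degree at that real part. Leading coefficients are eigenvectors, so
$$e^{\alpha s}s^{-l}e^{-sA}x=\sum_je^{-\mathrm i\omega_js}p_j+o(1)\qquad(s\to\infty),\tag{A.1}$$
where the $p_j$ are eigenvectors for distinct eigenvalues $\alpha+\mathrm i\omega_j$.

Choose a subsequence of $n$ along which $e^{-\mathrm i\omega_js_n}\to\zeta_j$ and the pasts $(s_{n+k-1}-s_n,\,i_{n+k-1})_{k\geq1}$ converge to a past $(s_k',i_k')$. The vector $x':=\sum_j\zeta_jp_j$ is nonzero, and it is real because it is a limit of real vectors. Evaluate (A.1) at $s_{n+k-1}$, apply $C^{i_{n+k-1}}$, and pass to the limit. This gives $e^{\alpha s_k'}C^{i_k'}e^{-s_k'A}x'=0$ for every $k$. ∎

The next lemma is the usual least-squares estimate, written in the norm that we need.

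**Lemma 2.** *Let the eigenvalues of $F$ have nonnegative real parts, and let $\theta>0$ and $0\le\mu\le\theta/4$. Suppose that $G(0)>0$ and*
$$\dot e=Fe+d,\qquad \dot G=-\theta G-F^\top G-GF,$$
*with jumps at isolated instants $t_k$ given by*
$$G^+=G+\rho_kK_k^\top K_k,\qquad e^+=e-\rho_k(G^+)^{-1}K_k^\top(K_ke+n_k).$$
*Assume that $\rho_k>0$, $|K_k|\le\bar K$, and $\sum_{t_k\le t}\rho_ke^{-\theta(t-t_k)/2}\le\Omega$ for all $t$. Then*
$$|x|^2_{G(t)}=e^{-\theta t}|e^{-tF}x|^2_{G(0)}+\sum_{t_k\le t}\rho_ke^{-\theta(t-t_k)}|K_ke^{-(t-t_k)F}x|^2\tag{A.2}$$
*for every $x$, and*
$$|e(t)|_{G(t)}\le e^{-\mu t}|e(0)|_{G(0)}+\sqrt\Omega\,\|n\|_{\mu,t}+c_0\|d\|_{\mu,t}.\tag{A.3}$$
*The norm of $n$ is taken over the instants $t_k$, and $c_0$ depends only on $F,\theta,G(0),\bar K,\Omega$.*

**Proof:** Formula (A.2) is variation of constants. Since $|e^{-sF}|$ grows at most polynomially for $s\geq0$, it gives $0<G\le\bar gI$, with $\bar g$ depending only on the listed quantities.

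Let $V:=|e|_G^2$. During flows, $\dot V=-\theta V+2e^\top Gd$. At a jump, let $M$ be the matrix with block rows $G^{1/2}$ and $\sqrt{\rho_k}K_k$. Then
$$G^+=M^\top M,\qquad G^+e^+=M^\top(G^{1/2}e,\,-\sqrt{\rho_k}\,n_k).$$
So $Me^+$ is the orthogonal projection of $(G^{1/2}e,-\sqrt{\rho_k}n_k)$ onto the range of $M$. Hence $V^+\le V+\rho_k|n_k|^2$.

By linearity, we may treat $e(0)$, $n$ and $d$ separately. The first gives $V(t)\le e^{-\theta t}V(0)$. The second gives
$$V(t)\le\sum_{t_k\le t}\rho_ke^{-(\theta-2\mu)(t-t_k)}\|n\|_{\mu,t}^2\le\Omega\|n\|^2_{\mu,t}.$$
The third gives
$$\sqrt{V(t)}\le\sqrt{\bar g}\int_0^te^{-\theta(t-s)/2}|d(s)|\,ds\le\frac{4\sqrt{\bar g}}{\theta}\|d\|_{\mu,t}.$$
Adding the three bounds on $\sqrt V$ proves (A.3). ∎

We now prove part (i). Below, $c$ denotes positive constants independent of $\epsilon,T,\theta,g$, the schedule and the signals. Constants $c_T$ may also depend on $T,\theta,g$.

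Fix $0<\mu\le\min\{1/4,\mu_u\}$ such that all stable eigenvalues of $A_0$ and $A_{22}$ have real part less than $-\mu$. Take $\epsilon$ small enough that $\epsilon NT\le1$ and $\epsilon\mu\le\theta/4$. Abbreviate $\|\cdot\|_{\mu,t}$ to $\|\cdot\|$ and define
$$J(t):=e^{-\mu t}|\delta(0)|+\|\bar w\|+\epsilon\|\delta\|.$$
The functions $e^{\mu t}J(t)$ and $e^{\mu t}\|f\|_{\mu,t}$ are nondecreasing. Hence a pointwise bound by such quantities is also a bound in $\|\cdot\|$.

The stable components do not jump, so (4), (8) and variation of constants give
$$\|\chi_-\|+\|\eta_-\|\le cJ.\tag{A.4}$$

**Reduced system:**

We first show that $G_s\ge c^{-1}I$ when $\epsilon T$ is small. Let $m$ be given by Lemma 1(a) and Condition 2, and let $t\ge t_0:=\max\{m\tau^s_{\rm mati},2\}$. For $x\in E_+(A_0)$, put
$$P(x):=\sum|C_s^ie^{-sA_0}x|^2,\qquad Q(x):=\epsilon T\sum|C_0^ie^{-sA_0}x|^2.$$
The first sum runs over the ages and nodes $(s,i)$ of the last $m$ slow samples. The second runs over the fast samples of age at most $2$. Here all ages are measured in the time $t$.

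Write $x=x_1+x_2$, where $x_1$ is the orthogonal projection of $x$ onto $\mathcal N\cap E_+(A_0)$. The observability Gramian of $(A_0,C_0)$ vanishes exactly on $\mathcal N$, so
$$|x_2|^2\le c\int_0^1|C_0e^{-sA_0}x|^2ds.$$

Fix a fast node $i$, and assign to each $s\in[0,1]$ the youngest sample of that node with age at least $s$. By Assumption 1, this age is at most $s+\epsilon NT\le2$. Each sample is assigned to a set of length at most $\epsilon NT$. Moreover, $s\mapsto|C_0^ie^{-sA_0}x|^2$ has Lipschitz constant $c|x|^2$ on $[0,2]$. Summing over the nodes bounds the integral by $NQ(x)+c\epsilon T|x|^2$.

Lemma 1(a) also gives $|x_1|^2\le cP(x_1)\le cP(x)+c|x_2|^2$. Therefore
$$|x|^2\le c\big(P(x)+Q(x)\big)+c\epsilon T|x|^2.$$
The last term is absorbed when $\epsilon T$ is small. All samples used have age at most $t_0$, so (A.2) gives $G_s\ge c^{-1}I$ for $t\geq t_0$. For $t\le t_0$, the first term of (A.2) gives such a bound.

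Now apply Lemma 2 to $(\chi_+,G_s)$, with forgetting rate $1$. By (2), we may take $\Omega=2+2/\tau^s_{\rm miati}+2/a$. Using (8), (9) and (A.4), we obtain
$$\|\chi_+\|\le c\big(J+\|\eta\|+\|v_1\|+\|v_2\|\big).\tag{A.5}$$

**Boundary-layer system:**

Let $m$ now be given by Lemma 1(a) and Condition 1⁺. For $\sigma\ge mT$, the last $m$ terms of the sum in (A.2) bound $G_f$ from below. For $\sigma\le mT$, the initial term does so. Hence there is $\Lambda$, independent of $\epsilon$ and of the schedule, such that at all times
$$|\eta_+|\le\Lambda\,|(\eta_+,\beta)|_{G_f}\qquad\text{for all vectors }(\eta_+,\beta).\tag{A.6}$$

Apply Lemma 2 to $(q,G_f)$ in the time $\sigma$, with $\epsilon\mu$ in place of $\mu$ and with
$$\Omega_f:=1+\frac{2}{\theta aT}.$$
Since $b(0)=0$, we have $|q(0)|\le c|\delta(0)|$. Then (8), (9), (A.4) and (A.6) give
$$\|\eta_+\|\le c_TJ+\Lambda\sqrt{\Omega_f}\,\|v_2\|.\tag{A.7}$$

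**Overall SPNCS:**

Combining (A.4), (A.5) and (A.7) yields
$$\|\delta\|\le c_T\big(e^{-\mu t}|\delta(0)|+\|\bar w\|+\epsilon\|\delta\|\big)+c\|v_1\|+c\big(1+\Lambda\sqrt{\Omega_f}\big)\|v_2\|.$$
The norm $\|\delta\|$ is finite, since finitely many jumps occur in $[0,t]$. For $\epsilon c_T\le1/2$, we absorb it into the left side. Assumption 1 gives
$$\|\bar w\|\le c\big(e^{-\mu t}|e_u(0)|+\|\dot u_s\|_t+\|w\|_t\big).$$
This proves (3), and hence part (i), with
$$\gamma_{v_2}\le c\big(1+\Lambda\sqrt{\Omega_f}\big).\tag{A.8}$$

To prove (b)⇒(c) in parts (ii) and (iii), we show that Condition 1 implies Condition 1⁺.

Let $A_{22}$ be hyperbolic, and suppose that the augmented pair has an invisible vector. Take one as in Lemma 1(b). If the common real part is positive, the vector is $(z,0)$, and $z$ contradicts Condition 1. Otherwise it is $(0,\beta)$. Its samples are then the blocks $\beta^i$, and every node is served, so $\beta=0$. This is again a contradiction.

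If instead $\tilde y_f$ is scalar, we use Theorem 2, whose proof relies only on Lemma 1. Condition 1 implies that $(A_{22},C_{2f})$ is detectable and $T\omega(A_{22})<\pi$. As $A_{22}$ is invertible, the augmented pair is also detectable, and it has the same $\omega$. Theorem 2(ii) gives Condition 1⁺.

The implication (c)⇒(a) is immediate.

**Necessity:**

Let an estimator be uniformly DISS. Take $u_s=\hat u_s=0$ and a zero initial guess. If the plant is at rest and there is no noise, (3) forces the estimate to be zero.

Now take any plant solution $X=(x_p,z_p)$ under the same schedule. Let $Y_s(t)$ and $Y_f(t)$ be the largest norms of its noise-free slow and fast samples in $[0,t)$, or zero if there are none. Piecewise linear noises bounded by $Y_s(t)$ and $Y_f(t)$ can cancel these samples. The estimator then receives the same data as before, so its estimate is zero on $[0,t)$. By (3) and continuity of $X$,
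$$|X(t)|\le k_0e^{-\mu t}|X(0)|+\gamma_{v_1}Y_s(t)+\gamma_{v_2}Y_f(t)+\gamma_w\|w\|_t.\tag{A.9}$$
Here $w=0$ unless the estimator is robustly uniformly DISS.

We will prescribe all slow instants, with $t_1^s\ge\tau^s_{\rm miati}$, and possibly an initial string of fast instants in an interval $[0,O(\epsilon)]$. For small $\epsilon$, such data extend to a schedule. Indeed, put fast instants at $t_k^s\pm\epsilon T/2$. Each gap still to be filled has length at least $\epsilon T$, so it can be cut into equal steps with length in $[\epsilon T/2,\epsilon T]$. Since $a\le1/2$, all timing constraints hold.

*Condition 2.* Suppose that $x\in\mathcal N\cap E_+(A_0)$ is invisible along a slow past $(s_k,i_k)$. Fix $m$ and set $L:=s_m+\tau^s_{\rm miati}$. Let node $i_k$ transmit at time $L-s_k$ for $k\le m$, and continue with gaps $\tau^s_{\rm mati}$.

By the implicit function theorem, the equation
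$$A_{21}+A_{22}H_\epsilon=\epsilon H_\epsilon(A_{11}+A_{12}H_\epsilon)$$
has a solution with $H_\epsilon\to H$ as $\epsilon\to0$. The subspace $z_p=H_\epsilon x_p$ is invariant for the unforced plant. Start in it with $x_p(0)=e^{-LA_0}x$. Then $x_p(t)\to e^{(t-L)A_0}x$ uniformly on $[0,L]$.

Invisibility gives $Y_s(L)\to0$, and $x\in\mathcal N$ gives $Y_f(L)\to0$. So (A.9) yields
$$|x|\le k_0(1+|H|)\,e^{-\mu L}|e^{-LA_0}x|.$$
The last factor grows at most polynomially in $L$. Letting $m\to\infty$ gives $x=0$, a contradiction.

*Condition 1.* Take $z\in E_+(A_{22})$ and a fast past, and let $Y:=\sup_k|C_{2f}^{i_k}e^{-s_kA_{22}}z|$. Fix $m$ and set $L:=s_m+aT$. Let node $i_k$ transmit at time $\epsilon(L-s_k)$ for $k\le m$, and let the next fast gap be $\epsilon T$. Put the slow instants at the positive multiples of $\tau^s_{\rm mati}$.

Let $\nu\ge0$, with $\nu=0$ unless the estimator is robustly uniformly DISS. Consider the solution with
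$$X(0)=\big(0,\ e^{-L(A_{22}+\nu I)}z\big),\qquad w=(0,\nu z_p).$$
As $\epsilon\to0$, $X(\epsilon\sigma)$ tends to $(0,e^{(\sigma-L)(A_{22}+\nu I)}z)$ uniformly for $\sigma\in[0,L]$. Thus (A.9) at $t=\epsilon L$ gives
$$|z|\le k_0e^{-\nu L}|e^{-LA_{22}}z|+\gamma_{v_2}Y+\gamma_w\nu\sup_{0\le s\le L}|e^{-sA_{22}}z|.\tag{A.10}$$

If $A_{22}$ is hyperbolic, take $\nu=0$ and let $m\to\infty$. Then $|z|\le\gamma_{v_2}Y$, so
$$R(T)\le\gamma_{v_2}.\tag{A.11}$$
Lemma 1(a) gives Condition 1, which completes part (ii).

For part (iii), suppose that Condition 1 fails, and take an invisible $z$ as in Lemma 1(b). Then $Y=0$ and $e^{-sA_{22}}z$ is bounded for $s\ge0$. In (A.10), fix $\nu>0$ and let $m\to\infty$, then let $\nu\to0$. This gives $z=0$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

Suppose that $Cp=0$ for an eigenvector $p$ whose eigenvalue has nonnegative real part. Then $\operatorname{Re}p$ or $\operatorname{Im}p$ is invisible. This proves the first assertion.

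(i) We use Wirtinger's inequality, as is customary in irregular sampling (Gröchenig, 1992). Suppose that $x=\sum_jp_j$ is invisible as in Lemma 1(b), with common real part $\alpha$. Let $f$ be any scalar component of $e^{\alpha s}Ce^{-sA}x$. It is a real trigonometric sum with frequencies of modulus at most $\omega(A)$, and it vanishes on an unbounded increasing sequence with gaps at most $N\tau_+$.

On each gap, $\int f^2\le(N\tau_+/\pi)^2\int (f')^2$. Write $\langle\cdot\rangle$ for the mean value on $[0,\infty)$. Averaging and using Parseval's identity gives
$$\langle f^2\rangle\le(N\tau_+/\pi)^2\langle (f')^2\rangle\le\big(N\tau_+\omega(A)/\pi\big)^2\langle f^2\rangle.$$
Hence all coefficients of $f$ vanish. This holds for every component, so $Cp_j=0$ for all $j$, contrary to detectability.

(ii) There is one node, so sufficiency is part (i) with $N=1$. Now let $\omega:=\omega(A)$ and suppose that $\tau_+\omega\ge\pi$. The largest multiple $\tau$ of $\pi/\omega$ not exceeding $\tau_+$ is at least $\tau_+/2\geq\tau_-$. Take an eigenvector $p$ for an eigenvalue $\alpha+\mathrm i\omega$ with $\alpha\ge0$, scaled so that $Cp$ is purely imaginary. Then $\operatorname{Re}p$ is invisible along the ages $s_k=(k-1)\tau$.

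(iii) By Lemma 1(b) and the spectral assumption, it suffices to consider vectors that belong to one real eigenvalue or to one conjugate pair. A real eigenvector is never invisible, because $Cp\ne0$ and every node is served.

For a conjugate pair, the candidates are multiples of $\operatorname{Re}(e^{\mathrm i\vartheta}p)$ with $\vartheta\in\mathbb R$. The sample of node $i$ at age $s$ is
$$e^{-\alpha s}\operatorname{Re}\big(e^{\mathrm i(\vartheta-\omega s)}C^ip\big).$$
For an inactive node it is always zero. For an active node it is zero exactly when a phase $\varphi_i$ exists and
$$\omega s\in\vartheta+\varphi_i+\pi/2+\pi\mathbb Z.$$
Subtracting these relations for consecutive active nodes gives (10).

Conversely, suppose that the phases exist and (10) holds. For each pair of consecutive active nodes, choose a time gap permitted by (10) and divide it into $m$ equal steps. Repeating these steps defines a past. Choose $\vartheta$ so that one active sample vanishes. Then all samples vanish. ∎

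## Appendix C. Proof of Theorem 3

**Lower bounds.** Inequality (A.11) gives $R(T)\le\gamma^*(T)$. Next, let $p$ be an eigenvector of $A_{22}$ for an eigenvalue of real part $\alpha$, with $z:=\operatorname{Re}p\ne0$. Along a past with $s_k=kT$, all samples of $z$ are at most $|C_{2f}||p|e^{-\alpha T}$. Hence $R(T)\ge c^{-1}e^{\alpha T}$.

**Upper bound.** Write $R=R(T)$. By hyperbolicity, there are $\kappa,\alpha_0>0$ such that
$$|C_{2f}e^{-sA_{22}}z|\le\kappa e^{-\alpha_0s}|z|\qquad\text{for }z\in E_+(A_{22}),\ s\ge0.$$
In particular, $R\ge1/\kappa$. Set
$$s_*:=\alpha_0^{-1}\log(8\kappa R),\qquad\theta:=\frac{1}{s_*+NT}.$$
Every sample of $z$ with age at least $s_*$ has norm at most $|z|/(8R)$.

Let $m$ be given by Lemma 1(a) with $R'=2R$, and let $\sigma\ge\sigma_0:=\max\{mT,\,s_*+NT\}$. Take any $q=(\eta_+,\beta)$ with $z:=U_f\eta_+\ne0$. Some node $i$ has a sample of $z$ with norm at least $|z|/(2R)$, and its age must be less than $s_*$. By Assumption 1, the same node has another sample with age in $[s_*,s_*+NT]$.

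At these two ages, the values of
$$\Gamma^ie^{-sF_f}q=C_{2f}^ie^{-sA_{22}}z+\beta^i$$
differ by at least $3|z|/(8R)$. One of them therefore has norm at least $3|z|/(16R)$. Both have weight at least $e^{-1}$ in (A.2), so $|q|_{G_f}\ge|z|/(9R)$.

Choose $g$ so large that the first term of (A.2) gives the same bound for $\sigma\le\sigma_0$. Then (A.6) holds with $\Lambda=9R$. Moreover,
$$\Omega_f=1+\frac2a\Big(N+\frac{s_*}T\Big),\qquad s_*\le c\log(2+R).$$
Substituting into (A.8) proves (11).

**Scalar output with real simple unstable eigenvalues.** Condition 1 holds by Theorem 2(i). In view of (11), it remains to show that $R(T)$ is of order $e^{hT}$. This is the product of the unstable sampled poles, which also governs the signal-to-noise limits of Braslavsky et al. (2007).

Let $\lambda_1>\dots>\lambda_n>0$ be the unstable eigenvalues. By detectability, their eigenvectors $p_j$ can be scaled so that $C_{2f}p_j=1$. For $z=\sum_j\zeta_jp_j$, the norms of $z$ and $\zeta$ are equivalent, and the sample of age $s$ is $\sum_j\zeta_je^{-\lambda_js}$.

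Consider any minor of the array $[e^{-\lambda_js_k}]_{k\geq1,\,j\le n}$ along a past. In its Leibniz expansion, exchanging an inverted pair increases the modulus of a term by a factor of at least $\exp(aT\min_{j\neq l}|\lambda_j-\lambda_l|)$. So there is $T_0$ such that, for $T\ge T_0$, every minor lies between $1/2$ and $2$ times the product of its diagonal entries.

Let $M$ consist of the first $n$ rows. Then $\det M\ge\frac12\exp(-\sum_j\lambda_js_j)$, and each minor of order $n-1$ is at most $2\exp(-\sum_{j\ge2}\lambda_js_{j-1})$. Every entry of $M^{-1}$ therefore has modulus at most
$$4\exp\Big(\lambda_1s_1+\sum_{j\ge2}\lambda_j(s_j-s_{j-1})\Big)\le4e^{hT}.$$
Hence $R(T)\le ce^{hT}$.

For the reverse inequality, take $s_k=kT$ and let $\zeta$ be the last column of $M^{-1}$. Cramer's rule gives $|\zeta_1|\ge e^{hT}/4$. The samples with $k<n$ vanish. For $k\ge n$, the $k$th sample is the minor with rows $1,\dots,n-1,k$ divided by $\det M$, so it is at most $4$ in modulus. Hence $R(T)\ge c^{-1}e^{hT}$, and (12) follows. ∎

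## Appendix D. Proof of Proposition 1

Write $C:=C_{2f}$, $L:=L_{2f}$ and $A:=A_{22}-LC$.

(i) We use the following fact. If a system is uniformly exponentially stable, a solution on $(-\infty,0]$ that grows at most polynomially in backward time is zero.

Let $\hat r$ denote the held innovation. In these coordinates, the unforced boundary-layer error system of Wang et al. (2025a) is
$$\frac{d\delta_y}{d\sigma}=A_{22}\delta_y-L\hat r,$$
where $\hat r^i$ is reset to $C^i\delta_y$ when node $i$ transmits.

Suppose that $(z,\beta)$ is invisible for the augmented pair, and let $\bar z:=A^{-1}L\beta$. Along the corresponding past,
$$\delta_y(\sigma):=e^{\sigma A_{22}}z-\bar z,\qquad \hat r:=-\beta-C\bar z$$
satisfy both the differential equation and the resets. They must therefore vanish. So $e^{\sigma A_{22}}z$ is constant, and invertibility of $A_{22}$ gives $z=\bar z=0$. Then $\beta=0$, a contradiction. This proves Condition 1⁺.

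Their unforced reduced error system is
$$\dot\delta_x=A_{11}\delta_x+A_{12}\delta_z-L_{1s}\hat r-L_{1f}r_f,\qquad 0=A_{21}\delta_x+A_{22}\delta_z-L_{2s}\hat r-L_{2f}r_f.$$
Here $r_f=C_{2s}\delta_x+C_{2f}\delta_z$, and $\hat r^i$ is reset to $C_{1s}^i\delta_x$. If $x\in\mathcal N$ is invisible, then
$$\delta_x=e^{tA_0}x,\qquad \delta_z=H\delta_x,\qquad \hat r=0,\qquad r_f=0$$
is a solution along the corresponding past. It grows at most polynomially in backward time, so $x=0$. This proves Condition 2.

(ii) In Wang et al. (2025a), the protocol function satisfies $W_f\ge\underline a|e|$, vanishes at zero, and has Lipschitz constant $M_f$. Thus $\ell:=M_f/\underline a\ge1$. They set $L_f=\ell|CL|$. Their Condition 1 implies that, for some $P>0$ and all complex vectors $x,e$,
$$2\operatorname{Re}\big(x^*P(Ax+Le)\big)+\ell^2|CAx|^2\le\gamma_f^2|e|^2.$$
Hence $\ell|CAx|\le\gamma_f|e|$ whenever $Ax+Le=sx$ with $\operatorname{Re}s\ge0$.

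Taking $s=0$ and $x=-A^{-1}Le$ gives $L_f\le\gamma_f$. Next, let $x$ be an eigenvector of $A_{22}$ for $\lambda$, and let $e=Cx$. This vector is nonzero because $A$ is Hurwitz. We have $Ax+Le=\lambda x$ and $CAx=\lambda e-CLe$, so
$$|\lambda|\le(\gamma_f+L_f)/\ell\le\gamma_f+L_f.$$

Since $L_f\le\gamma_f$, the denominator in (13) is at least $\frac12(\gamma_f+L_f)(1+\phi)^2$. Therefore
$$\mathcal T\le\frac2{\gamma_f+L_f}\int_0^\infty\frac{d\phi}{(1+\phi)^2}\le\frac2{|\lambda|}.$$
∎
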